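# Transfer of Value Functions via Moments Can Cost Exponentially Many Samples, Even with Two Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost when the value functions of $M$ solved tasks are summarized by a prior before being transferred. We assume that optimal $Q$-functions are linear in known bounded features and that the target is one of the sources. An agent that keeps all source weights then needs a number of samples nearly linear in $M$, up to horizon and accuracy factors. We show that an agent that keeps only their mean and covariance, as a fitted Gaussian prior does, needs $e^{\Omega(M)}$ samples in the worst case. This holds for a small constant accuracy, two actions, and a horizon polynomial in $M$. In the same regime and for every fixed $k$, keeping the moments up to order $2k$ has worst-case cost $\exp(\widetilde\Theta(M^{1/k}))$. The main step is an $e^{\Omega(d)}$ lower bound for learning with a $d$-dimensional linear $Q^*$, two actions, horizon $O(d^2\log d)$, and a generative model.

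## 1 Introduction

Reinforcement learning (RL) is expensive in samples, and transfer learning tries to reduce this expense by reusing tasks that have already been solved. A common approach is to fit a prior to the optimal value functions of these *source tasks* and let it guide exploration in a *target task* [11, 15]. The designer must then decide what the prior should remember.

In [15], the authors compare a Gaussian fitted to the source weights with a mixture that has one component per source. The mixture does better in their experiments, and they argue that the Gaussian discards useful information. Their formal evidence is a comparison of two upper bounds on the Bellman error under a given data distribution. This leaves open whether a better algorithm could make up for the loss, whether higher moments would help, and how the loss affects exploration.

We answer these questions for linear value functions when the target is one of the $M$ sources.

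- Every algorithm that sees the sources only through their mean and covariance needs $e^{\Omega(M)}$ samples on some instance. The mixture retains enough information for polynomially many samples to suffice.
- For fixed $k$, the worst-case cost of transfer from the moments up to order $2k$ is $\exp(\widetilde\Theta(M^{1/k}))$.
- In dimension $d$, a summary of any form needs $\Omega(Md)$ bits in the worst case to avoid a cost of $e^{\Omega(d)}$.

These statements concern a small constant accuracy and polynomial horizons. All the lower bounds use two actions.

The small action set is the main difficulty. Earlier exponential lower bounds for exactly linear $Q^*$ let the number of actions grow with $d$ [16, 18, 19]. With a constant number of actions and deterministic transitions, polynomially many simulator queries suffice, and the stochastic case was left open in [19]. We settle that case with an $e^{\Omega(d)}$ lower bound, whose exponent is optimal up to a factor $O(\log d)$.

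## 2 Preliminaries

A *task* is a finite Markov decision process with a fixed initial state and deterministic rewards in $[-1,1]$. It has a terminal state that is reached within $H$ steps from every state under every policy. Its optimal value function $Q^*$ is the unique solution of

$$Q(s,a)=\mathcal R(s,a)+\mathbb E_{s'\sim\mathcal P(\cdot|s,a)}\Big[\max_{a'}Q(s',a')\Big] \tag{1}$$

that vanishes at the terminal state. A policy is *$\epsilon$-optimal* if its expected return is within $\epsilon$ of the optimum.

The agent knows a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$, and we write $Q_w=\phi^Tw$. A task is *linear with weights $w$* if $\|w\|_2\le 1$ and $Q^*=Q_w$ at every state-action pair.

A *transfer instance* is a list of at most $M$ linear source tasks with common states, actions, initial state and features. The target is one of them. The agent receives a *summary* of the source weights, observes at most $T$ transitions of the target, and outputs a policy. With *online access*, transitions are collected along trajectories from the initial state. With a *generative model*, any state-action pair can be queried. We place no limit on computation.

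The *moments up to order $j$* are the averages, over the source weights, of all monomials of degree at most $j$. The Gaussian prior of [15] is a function of the moments up to order two.

We use two standard facts.

**(F1)** If $\|Q-Q^*\|_\infty\le\alpha$, the greedy policy of $Q$ is $2H\alpha$-optimal.

**(F2)** Given $N$ policies, running each for $\lceil32H^2\epsilon^{-2}\log(2N/\delta)\rceil$ episodes finds one within $\epsilon/2$ of the best, with probability at least $1-\delta$.

The mixture prior of [15] retains every source weight. By (F2), an agent holding it can find an $\epsilon$-optimal policy from $\widetilde O(MH^3/\epsilon^2)$ transitions. Logarithms are natural throughout.

## 3 Hiding a Value Function

In this section, we construct the hard tasks. The agent first guesses a hidden word and is promised a payment that grows with the accuracy of the guess. Paying at once would leak the word. Instead, the task repeatedly exchanges the promise for others that have the same value under optimal play but depend less on the word.

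We describe the word in Section 3.1, the exchanges in Section 3.2, their order in Section 3.3, and the resulting tasks in Section 3.4. The lemmas are proved in Appendix A.1.

### 3.1 The Hidden Word

Let $\beta=2^{-21}$, let $n$ be large, and set $m=3\lfloor\beta n/6600\rfloor$. We use $2n$ variables over the field $\mathbb F_4$, split into two halves of size $n$. A *check* is a homogeneous linear equation. We identify it with the set $e$ of variables that have nonzero coefficients in it.

**Lemma 1.** *There is a system of $n$ checks, with solution set $\mathcal X\subset\mathbb F_4^{2n}$, such that:*

1. *every variable lies in between 1 and 8 checks, and every check contains between 2 and 16 variables;*
2. *every set $S$ of at most $\beta n$ variables meets at least $6|S|$ checks;*
3. *if $x$ is uniform on $\mathcal X$, each half of $x$ is uniform on $\mathbb F_4^n$.*

### 3.2 Promises and Moves

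A *promise* is a function of $x$ given in the form

$$L(x)=b+\sum_{i=1}^{2n}\sum_{\sigma\in\mathbb F_4}c_{i\sigma}\,\mathbf 1[x_i=\sigma],\qquad c_{i\sigma}\ge0 .$$

For each $i$, let $\sigma_i$ be a symbol maximizing $c_{i\sigma}$, and write $y_i=\mathbf 1[x_i=\sigma_i]$. A *move* replaces $L$ by one of several *options*, chosen by the agent. We always expand $\mathbf 1[x_i\ne g]$ as $1-\mathbf 1[x_i=g]$. There are three kinds of move, and the last two have a step size $\eta>0$.

**Guess move** on a variable $i$. The options are $L-\frac1n\mathbf 1[x_i\neq g]$ for $g\in\mathbb F_4$.

**Check move** on a variable $i$ and a check $e\ni i$. For an assignment $g$ to the variables of $e\setminus\{i\}$, let $\hat g$ be the value of $x_i$ that the check then forces. There is one option for each $g$:

$$L-\eta y_i+\eta\,\mathbf 1[\hat g=\sigma_i]-\eta\sum_{j\in e\setminus\{i\}}\mathbf 1[x_j\neq g_j].$$

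**Chance move** on a set $I$ of $m$ variables from the same half. Let $\bar y=\frac1m\sum_{i\in I}y_i$. The environment flips a fair coin and offers two options.

- On heads, it draws $i,j$ independently and uniformly from $I$ and offers
$$L+\tfrac56\eta\bar y-\eta y_i\qquad\text{or}\qquad L+\tfrac56\eta\bar y-\eta y_j .$$
- On tails, it draws $t$ uniformly from $\{(l-\frac12)/m: l=1,\dots,m/3\}$ and offers
$$L-\tfrac56\eta\bar y\qquad\text{or}\qquad L-\tfrac56\eta\bar y+\tfrac23\eta(\bar y-t).$$

**Lemma 2.** *Fix $x\in\mathcal X$. In a guess or check move, the largest option at $x$ equals $L(x)$. In a chance move, the expectation of the larger option at $x$ is*

$$L(x)-\frac\eta2\Big(\bar y-\frac13\Big)_+^2 .$$

The chance move is the central device. Letting the agent drop $y_i$ or $y_j$ removes coefficient mass $\eta$, but lowers the value by the nonlinear amount $\eta\bar y^2$. The random threshold restores exactly this amount whenever $\bar y\le1/3$, and it adds back mass at most $2\eta/3$. The terms $\pm\frac56\eta\bar y$ cancel on average and make both branches reduce the mass. For a uniform word, $\bar y$ concentrates at $1/4$, so the correction in Lemma 2 is zero with overwhelming probability.

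### 3.3 Shrinking the Promise

The agent could try to keep the promise large by concentrating it on a few variables. Check moves spread it out again. We measure progress by

$$\Phi_\tau(L)=\sum_{i,\sigma}e^{c_{i\sigma}/\tau}.$$

**Lemma 3.** *If $\Phi_\tau(L)\ge200n$, there is a check or chance move with $\eta=\tau/100$ such that every option $L'$ it can offer is a promise and satisfies*

$$\Phi_\tau(L')\le\Big(1-\frac1{2\cdot10^5\,n}\Big)\Phi_\tau(L).$$

The game starts from the constant promise $b_0$, an absolute constant fixed in Appendix A.2. It applies a guess move to each variable of the first half. It then runs phases $j=0,\dots,n-1$, with $\tau_j=2^{-j}/(n\log n)$. Phase $j$ applies the move of Lemma 3 for as long as $\Phi_{\tau_j}\ge200n$. The promise left at the end is called *final*. Moves are selected from the coefficients $c_{i\sigma}$ by a fixed rule, so the game tree does not depend on $x$.

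### 3.4 The Tasks

For $x\in\mathcal X$, we turn the game into a task $\mathcal M_x$. States record the whole history. Each state has two actions, and each action carries a *label*, which is a function of $x$.

A guess or check move with $4^r$ options becomes a complete binary tree of depth $2r$ with deterministic transitions. Its last-level actions select the options and are labeled by them. Every earlier action is labeled by the pointwise maximum of the options below it. Each random outcome of a chance move becomes a state whose two actions select, and are labeled by, the two options offered.

The initial state is the root of the first guess move. An action that selects a promise $L$ has one of three effects.

- If a guess or check move comes next, it leads to the root of that move.
- If a chance move comes next, it pays $\frac\eta2(\bar y-\frac13)_+^2$ and leads to a random outcome of that move.
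- If $L$ is final, it pays $b$. With probability $L(x)-b$ it leads to a *bonus state*, and otherwise it terminates. In the bonus state, both actions have label 1, pay 1 and terminate.

All other rewards are zero. Lastly, we multiply all rewards and labels by a small absolute constant $\lambda$, leaving the transition probabilities unchanged.

## 4 Theoretical Analysis

We first show that these tasks are linear in dimension $O(n)$ and still hard to learn.

**Theorem 1.** *There are absolute constants $c,C,\epsilon_0,d_0>0$ such that the following holds for every $d\ge d_0$. There are features in $\mathbb R^d$ and a finite family $(\mathcal M_x)_{x\in\mathcal X}$ of linear tasks with two actions, rewards in $[0,1]$, horizon $H\le Cd^2\log d$, weights $\theta_x\in\{\pm1/\sqrt d\}^d$, and a common optimal return. If $x$ is uniform on $\mathcal X$, any algorithm that makes at most $T$ queries to a generative model of $\mathcal M_x$ outputs an $\epsilon_0$-optimal policy with probability at most*

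$$(T+1)\,e^{-cd}.$$

The proof is in Appendix A.2. Applying (F1) and (F2) to a net of the unit ball solves any linear task with $(2H/\epsilon)^{O(d)}$ samples. The exponent is therefore optimal up to a factor $O(\log d)$. The construction also covers the discounted setting of [15]: take $\gamma=1-1/H$ and multiply rewards and features at depth $h$ by $\gamma^{H-h}$, which changes $\epsilon_0$ by a constant factor.

Next, we determine what the moments of the source weights are worth. The constants $c,\epsilon_0,d_0$ below are those of Theorem 1.

**Theorem 2.** *Let $k,M\geq1$ be integers.*

*(a) Suppose $M^{1/k}\ge\max\{20,5d_0\}$. There is a family of two-action transfer instances with at most $M$ sources, dimension $d\le M^{1/k}$ and horizon $O(d^2\log d)$, with the following property. Consider any algorithm with online access whose summary consists of the moments up to order $2k+1$. On some instance of the family, with the target drawn uniformly from the sources, it outputs an $\epsilon_0$-optimal policy after $T$ transitions with probability at most*

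$$(T+1)\exp\big(-cM^{1/k}/5\big).$$

*(b) Let $K=kM^{1/k}$ and $\epsilon,\delta\in(0,1)$. On every transfer instance, the moments up to order $2k$ and*

$$(2KH/\epsilon)^{O(K)}\log(2/\delta)$$

*online transitions suffice to find an $\epsilon$-optimal policy with probability at least $1-\delta$. If the target is instead any task with $\|Q^*-Q_w\|_\infty\le\rho$ for some source weight $w$, the same algorithm finds an $(\epsilon+2H\rho)$-optimal policy.*

The proof is in Appendix A.3. For fixed $k$, accuracy $\epsilon_0$ and polynomial horizon, the two exponents differ by a factor $O(\log M)$. Part (a) also shows that a polynomial cost requires $k\ge(1-o(1))\log M/\log\log M$.

With $k=1$, part (a) applies to the Gaussian algorithm of [15] under every choice of loss, optimizer and exploration rule. On these instances the source weights have mean zero and covariance $I/d$. The prior term in the Bellman-error bound of [15] is then at most $d$, so that term does not reflect the exponential cost.

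One might blame this cost on the Gaussian being a poor model of the weights. However, the task distribution can be exactly Gaussian and still be hard.

**Corollary 1.** *For $d\ge d_0$ there is a distribution over two-action tasks with horizon $O(d^2\log d)$ in which $Q^*=Q_w$ and $w\sim\mathcal N(0,I/d)$. Here the state space is infinite and rewards are bounded in absolute value by $\|w\|_2$. Any algorithm with online access, even one that knows this distribution, outputs an $(\epsilon_0/2)$-optimal policy with probability at most $(T+1)e^{-cd}+e^{-d/4}$.*

Finally, we consider summaries of arbitrary form.

**Theorem 3.** *Draw $M$ sources independently and uniformly from the family of Theorem 1, and draw the target uniformly from the sources. Suppose that the summary takes at most $2^B$ values and that $T+1\le e^{cd/2}$. Then any algorithm, even with a generative model, outputs an $\epsilon_0$-optimal policy with probability at most*

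$$\frac{2(B/M+1)}{cd}.$$

The proof is in Appendix A.4. For large $d$, constant success probability within this budget requires $B=\Omega(Md)$. Conversely, rounding each source weight to a net uses $O(Md\log(H/\epsilon_0))$ bits and allows polynomial learning by (F1) and (F2). Storing every source is thus optimal in the worst case, up to a logarithmic factor.

## 5 Related Works

Our starting point is [15], which builds on the hierarchical Bayesian models of [11]. Recent work transfers value functions through multi-task Gaussian processes [8] or by aligning Bellman targets across tasks [4]. In [13], the authors bound the sensitivity of Thompson sampling to errors in the prior, measured in total variation. We instead restrict the information that the prior retains and bound the performance of every algorithm. Theorem 3 is similar in spirit to the memorization lower bounds of [2] for supervised learning.

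Theorem 1 is closest to the lower bounds for linear $Q^*$. The bound of [6] needs approximation error, and those of [16, 18] need exponentially many actions. The best bound we know with few actions is $2^{\Omega(\min(d^{1/4},H^{1/2}))}$, which uses $\Omega(\min(d^{1/4},H^{1/2}))$ actions [19]. From [16, 18, 19] we take the plan of shrinking the signal geometrically and placing compensating rewards where they are hard to find. Our contribution is to carry out this plan with two actions and a dimension proportional to the length of the hidden word.

For a constant number of actions, polynomially many simulator queries suffice when $V^*$ is linear [17], or when $Q^*$ is linear and transitions are deterministic [19]. Polynomial regret bounds hold when both $Q^*$ and $V^*$ are linear [12], and in linear MDPs [9]. Our random thresholds make the transitions stochastic and $V^*$ nonlinear, so these results do not apply. The few-action hardness result of [10] concerns computation and relies on a complexity assumption.

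Several tools come from other fields. Lemma 1 gives an expander code [14], and the matching argument in Lemma 3 follows an idea from linear-programming decoding [7]. Moment matching uses the sample spaces of [1]. The covering bound behind Theorem 2(b) is, for fixed $k$, due to Diakonikolas and Kane [5]. We include a short proof of the version that we need.

## 6 Conclusion

For linear value functions, summarizing the sources by a Gaussian can turn a polynomial transfer problem into an exponential one. Each additional pair of moments lowers the exponent at a rate that we determined up to a logarithmic factor for fixed $k$. The underlying construction also shows that a linear $Q^*$ and two actions do not guarantee polynomial sample complexity.

These are worst-case, asymptotic results with very poor constants. They show that the mixture prior retains enough information, but not that the mixture algorithm of [15] uses it efficiently. We do not know whether a horizon linear in $d$ suffices in Theorem 1.

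## A Proofs

### A.1 Proofs of the Lemmas

**Proof of Lemma 1.** Connect each half of the variables to the $n$ checks by 8 uniformly random bijections, all independent, and merge parallel edges. This gives property 1.

Fix a set $S$ of size $s\le\beta n$ and reveal the endpoints of its $8s$ edges one at a time. Given the past, each endpoint is uniform over at least $n-s$ checks. It therefore repeats an earlier endpoint with probability at most $16s/n$. If $S$ meets fewer than $6s$ checks, there are at least $2s$ repeats, which has probability at most $2^{8s}(16s/n)^{2s}$.

There are at most $(8n/s)^s$ sets of size $s$. Hence property 2 fails with probability at most

$$\sum_{1\le s\le\beta n}\big(2^{19}s/n\big)^s\le\sum_{s\ge1}4^{-s}<1 .$$

Fix a graph for which it holds.

We write the checks as $A_1x^{(1)}+A_2x^{(2)}=0$, with nonzero entries exactly on the edges. For each half, order the variables so that one of the bijections is the diagonal, and put 1 on the other edges. Choose the diagonal entries in turn. The $j$-th leading principal minor is affine in the $j$-th diagonal entry, with slope equal to the previous minor. Some nonzero element of $\mathbb F_4$ therefore keeps it nonzero. Both matrices are then invertible, which gives property 3. □

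**Proof of Lemma 2.** In a guess or check move, the assignment that agrees with $x$ gives the value $L(x)$. A wrong guess gives less. A wrong assignment in a check move gains at most $\eta$ and loses at least $\eta$.

In a chance move, $\min(y_i,y_j)=y_iy_j$ has expectation $\bar y^2$. On heads, the expected maximum is thus $L+\frac56\eta\bar y-\eta\bar y^2$. For tails, the integer $a=m\bar y$ satisfies

$$\sum_{l=1}^{m/3}\Big(a-l+\frac12\Big)_+=\frac{a^2-(a-m/3)_+^2}{2}.$$

It follows that $\frac23\,\mathbb E(\bar y-t)_+=\bar y^2-(\bar y-\frac13)_+^2$. The expected maximum on tails is

$$L-\tfrac56\eta\bar y+\eta\bar y^2-\eta\big(\bar y-\tfrac13\big)_+^2 .$$

Averaging the two cases proves the claim. □

**Proof of Lemma 3.** Let $v_i=e^{c_{i\sigma_i}/\tau}$, $v(S)=\sum_{i\in S}v_i$ and $V=\sum_iv_i$, so that $V\ge\Phi_\tau/4$. Call $i$ *heavy* if $v_i\ge V/(22n)$. A heavy variable has $v_i\ge200/88>2$, and hence $c_{i\sigma_i}>\eta$. We will only lower coefficients $c_{i\sigma_i}$ of heavy variables, and by at most $\eta$, so all options will be promises.

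Put $\kappa=\eta/\tau=0.01$. For $0\le z\le\kappa$ we have $e^z-1\le1.01z$ and $1-e^{-z}\ge0.99z$.

*Case 1: some heavy $i$ and some check $e\ni i$ satisfy $v_i\ge\frac65v(e\setminus\{i\})$.* Apply the check move on $(i,e)$. Every option lowers $c_{i\sigma_i}$ by $\eta$ and raises one coefficient of each other variable of $e$ by $\eta$. The change in potential is at most

$$-0.99\kappa v_i+1.01\kappa\cdot\tfrac56v_i\le-0.06\,\kappa v_i .$$

*Case 2: there is no such pair.* Then $v_i<\frac6{11}v(e)$ for every heavy $i$ and every check $e\ni i$.

Let $S=\{i:v_i>V/(\beta n)\}$. Its members are heavy, and $|S|\le\beta n$. By property 2 and Hall's theorem, we can assign six checks to each $i\in S$, all containing $i$, with no check assigned twice. Since each variable lies in at most 8 checks,

$$6\,v(S)\le\frac6{11}\sum_ev(e)\le\frac6{11}\cdot8V .$$

Thus $v(S)\le8V/11$. The variables that are not heavy contribute at most $V/11$. Those with

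$$\frac V{22n}\le v_i\le\frac V{\beta n}$$

therefore contribute at least $2V/11$, and there are at least $2\beta n/11$ of them.

Since $1.1^{200}>22/\beta$, this range is covered by 200 intervals $[u,1.1u]$ with $u\ge V/(22n)$. Some interval contains the values of at least $\beta n/2200\ge m$ variables from one half. Let $I$ consist of $m$ of them, and apply the chance move on $I$.

On heads, every $c_{j\sigma_j}$ with $j\in I$ rises by $5\eta/(6m)$, and then one of them falls by $\eta$. The change in potential is at most

$$1.1u\cdot1.01\cdot\tfrac56\kappa-0.99\kappa u\le-0.06\,\kappa u .$$

On tails, each of these coefficients falls by at least $\eta/(6m)$. The change is at most $-0.99\kappa u/6\le-0.06\,\kappa u$.

In both cases the potential drops by at least $0.06\,\kappa V/(22n)\ge\Phi_\tau/(2\cdot10^5n)$. □

### A.2 Proof of Theorem 1

Take $n=\lfloor d/(2\cdot4^{16})\rfloor$, with $d_0$ large enough that $n\ge200$ and $m\ge3$. We work with unscaled rewards and labels until $\lambda$ is chosen.

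**Length of the game.** After the guesses, $\Phi_{\tau_0}=n^2+7n\le(200n)^2$. A phase ends with $\Phi_{\tau_j}<200n$, and $\Phi_{\tau/2}\le\Phi_\tau^2$. Every phase therefore starts with potential at most $(200n)^2$.

By Lemma 3, a phase has at most $2\cdot10^5n\log(200n)+1$ moves, whatever the agent and the environment do. Each move takes at most 30 steps. Hence $H=O(n^2\log n)$.

**Size of the promises.** During phase $j$, every coefficient is at most $2\tau_j\log(200n)\le4/n$. The same bound holds during the guesses. In a final promise, every coefficient is at most $\tau_{n-1}\log(200n)\le4\cdot2^{-n}/n$. Final promises thus satisfy

$$0\le L(x)-b\le8\cdot2^{-n}, \tag{2}$$

so the bonus probabilities are well defined.

The constant $b$ never increases. The guesses lower it by 1 in total, and each later move lowers it by at most $15\eta$. Its total decrease is at most

$$1+O(n\log n)\sum_j\tau_j=O(1).$$

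Let $b_0\ge1$ be an absolute constant bounding this decrease. Then $0\le b\le b_0$ throughout, and all rewards lie in $[0,b_0]$.

**The labels are the optimal values.** Evaluate every label at $x\in\mathcal X$. Equation (1) holds inside the binary trees by the definition of their labels. It holds at actions that start a move by Lemma 2. At a final promise it reads $L(x)=b+(L(x)-b)\cdot1$, and at a bonus state it is immediate. By uniqueness, the labels equal $Q^*$ in $\mathcal M_x$. The optimal return is $b_0$ for every $x$.

**The labels are linear.** Assign each variable to one check containing it. Every promise then has the form

$$b+\sum_ef_e(x_e), \tag{3}$$

where $x_e$ is the restriction of $x$ to $e$ and $\|f_e\|_\infty\le64/n$.

The options of a guess or check move differ from the current promise by functions of a single $x_e$, each bounded by $1/n$. The same is true of their pointwise maxima. Every label therefore has the form (3), with $0\le b\le b_0$ and $\|f_e\|_\infty\le65/n$.

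For each check $e$, list the $\pm1$-valued characters of the additive group $\mathbb F_4^{e}$. They form an orthonormal basis of the functions of $x_e$ under the uniform measure. Over all checks there are at most $4^{16}n\le d/2$ of them. Complete the list to length $d$ with $d'\ge d/2$ copies of the constant function 1. Let $\theta_x$ be this list, evaluated at $x$ and divided by $\sqrt d$.

For a label of the form (3), let $\phi$ have the entry $\sqrt d\,\hat f_e(\chi)$ at each character $\chi$ of $e$, where $\hat f_e(\chi)$ is the Fourier coefficient. At each added coordinate, let it have the entry $b\sqrt d/d'$. Then $\phi^T\theta_x$ equals the label at $x$. By Parseval's identity,

$$\|\phi\|_2^2\le dn\,(65/n)^2+2b_0^2=O(1).$$

Choose the absolute constant $\lambda$ so that the scaled features have norm at most 1 and the scaled rewards lie in $[0,1]$. Set $\epsilon_0=\lambda/4$.

**Queries reveal almost nothing.** Let $\mathcal M_0$ be the same game with all chance-move rewards and all bonus probabilities set to zero. It does not depend on $x$.

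Fix a state-action pair and let $x$ be uniform on $\mathcal X$. If the pair starts a chance move, then $I$ and the symbols $\sigma_i$ are fixed. By Lemma 1, the $y_i$ with $i\in I$ are independent Bernoulli$(1/4)$ variables. Hoeffding's inequality gives $\Pr(\bar y>1/3)\le e^{-m/72}$. If the pair selects a final promise, (2) bounds its bonus probability. At all other pairs the two tasks agree.

The answers of $\mathcal M_x$ and $\mathcal M_0$ can thus be coupled so that they differ with probability at most

$$p=\max\{e^{-m/72},\,8\cdot2^{-n}\}.$$

Run the algorithm on both tasks with this coupling and the same internal randomness. The queries of the run on $\mathcal M_0$ are independent of $x$ and of the bonus coins. By a union bound over these queries, the two runs coincide except with probability $Tp$.

**An uninformed policy fails.** Let $\pi$ be the output on $\mathcal M_0$. During the guesses all rewards are zero and transitions do not depend on $x$. So $\pi$ and its guesses are jointly independent of $x$.

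Let $W$ be the fraction of wrong guesses. The optimal value of the last guessing action is $\lambda(b_0-W)$. The return of $\pi$ in $\mathcal M_x$ is therefore at most $\lambda(b_0-\mathbb E[W\mid\pi,x])$.

If $\pi$ is $\epsilon_0$-optimal, then $\mathbb E[W\mid\pi,x]\le1/4$, and Markov's inequality gives $\Pr(W\le1/2\mid\pi,x)\ge1/2$. Unconditionally, $nW$ is Binomial$(n,3/4)$, so $\Pr(W\le1/2)\le e^{-n/8}$. Hence $\pi$ is $\epsilon_0$-optimal with probability at most $2e^{-n/8}$.

The success probability on $\mathcal M_x$ is at most $Tp+2e^{-n/8}$. Since $m$ and $n$ are $\Theta(d)$, this is at most $(T+1)e^{-cd}$ for suitable $c$ and $d_0$. □

### A.3 Proofs of Theorem 2 and Corollary 1

**Rotated copies.** Let $\mathcal U$ be a set of $d\times d$ orthogonal matrices. Form a state space with a new initial state and one copy of the states of Theorem 1 for each $U\in\mathcal U$. The features are zero at the initial state and $U\phi(s,a)$ in copy $U$.

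Define the task $\mathcal M_{U,x}$ as follows, with $w=U\theta_x$. Both initial actions pay $-\lambda b_0$ and lead to the start of copy $U$. That copy behaves as $\mathcal M_x$. In every other copy, each action pays its value under $Q_w$ and terminates.

Since $(U\phi)^TU\theta_x=\phi^T\theta_x$, the function $Q_w$ satisfies (1) everywhere, so the task is linear with weights $w$. Trajectories never enter the other copies. For fixed $U$, online learning in $\mathcal M_{U,x}$ can therefore be simulated with queries to $\mathcal M_x$, and the bound of Theorem 1 applies to it.

**Proof of Theorem 2(a).** We use the following result [1]. For $d=2^r-1$, there is a list $Z$ of $2^{rk+1}$ vectors in $\{\pm1\}^d$ such that, in a uniformly random entry of $Z$, any $2k+1$ or fewer coordinates are independent and uniform.

Take the largest $r$ with $2^{rk+1}\le M$. Then $2^r>M^{1/k}/4$, so $M^{1/k}/5\le d\le M^{1/k}$ and $d\geq d_0$. Let $\mathcal U=\{\operatorname{diag}(z):z\in Z\}$. For each $x\in\mathcal X$, consider the instance whose sources are $\mathcal M_{\operatorname{diag}(z),x}$ for $z\in Z$.

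Its source weights are obtained from $Z$ by flipping fixed coordinates and dividing by $\sqrt d$. Their moments up to order $2k+1$ thus equal those of the uniform distribution on $\{\pm1/\sqrt d\}^d$. In particular, the summary is the same for every $x$.

For each fixed $z$ and uniform $x$, the success probability is at most $(T+1)e^{-cd}$. Average over $z$, and choose an $x$ for which the resulting probability is at most its mean. □

**Proof of Theorem 2(b).** A polynomial $q$ of degree at most $k$ vanishes at all source weights exactly when the average of $q^2$ over them is zero. The moments up to order $2k$ therefore determine the set

$$\mathcal W=\{w:\|w\|_2\le1,\ q(w)=0\text{ for every such }q\},$$

which contains all the source weights. Let $h(j)$ be the dimension of the space of polynomials of degree at most $j$, restricted to $\mathcal W$. A polynomial of degree at most $k$ is determined on $\mathcal W$ by its values at the sources, so $h(k)\le M$.

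The function $h$ is the Hilbert function of the homogenized ideal of $\mathcal W$. Macaulay's growth theorem [3, Theorem 4.2.10] implies the following for every integer $\ell\geq 0$: if $h(k)\le\binom{k+\ell}{k}$, then $h(j)\le\binom{j+\ell}{j}$ for all $j\ge k$. Take $\ell=\lceil K\rceil-k\le K$. Since $\binom{k+\ell}k\ge(K/k)^k=M$, we obtain

$$h(j)\le(j+1)^K\qquad\text{for all }j\ge k .$$

Let $\alpha\le1$, and suppose that $u_1,\dots,u_N\in\mathcal W$, with $N\ge3$, are pairwise at distance at least $\alpha$. Put $\Lambda=\log N$ and $t=\lceil4\Lambda/\alpha^2\rceil$. The polynomials

$$q_i(w)=\big(1-\|w-u_i\|_2^2/4\big)^t$$

satisfy $q_i(u_i)=1$ and $0\le q_i(u_j)\le1/N$ for $j\ne i$. The matrix $(q_i(u_j))$ is strictly diagonally dominant, hence invertible, and so $N\le h(2t)$.

If $2t\le k$, then $\Lambda\le\log M\le K$. Otherwise, using $\log z\le z$,

$$\Lambda\le K\log\frac{11\Lambda}{\alpha^2}=K\log\frac{22K}{\alpha^2}+K\log\frac{\Lambda}{2K}\le K\log\frac{22K}{\alpha^2}+\frac\Lambda2 .$$

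In both cases $N\le(22K/\alpha^2)^{2K}$. A maximal separated subset of $\mathcal W$ is therefore an $\alpha$-net of at most this size.

Take $\alpha=\epsilon/(4H)$. Some point $u$ of the net has $\|Q_u-Q^*\|_\infty\le\alpha+\rho$. By (F1), its greedy policy is $(\epsilon/2+2H\rho)$-optimal. Applying (F2) to the greedy policies of the net gives the stated accuracy and sample size. □

**Proof of Corollary 1.** Let $\mathcal U$ be the whole orthogonal group. Independently draw $U$ from the Haar measure, $x$ uniformly from $\mathcal X$, and $\xi>0$ with $d\xi^2\sim\chi^2_d$. The task is $\mathcal M_{U,x}$ with all rewards multiplied by $\xi$. Its weights $\xi U\theta_x$ have distribution $\mathcal N(0,I/d)$.

Reveal $U$ and $\xi$ to the agent, which leaves $x$ uniform. If $\xi\ge1/2$, an $(\epsilon_0/2)$-optimal policy is $\epsilon_0$-optimal before the rescaling, so Theorem 1 applies. The Chernoff bound gives $\Pr(\xi<1/2)\le(e^{3/4}/4)^{d/2}\le e^{-d/4}$. □

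### A.4 Proof of Theorem 3

Let $x_1,\dots,x_M$ be the hidden words of the sources, $J$ the index of the target, and $Y$ the summary. The words are independent, and $x_J$ is independent of $J$. Their mutual information with the summary therefore satisfies

$$I(x_J;Y)\le I(x_J;Y\mid J)=\frac1M\sum_{j=1}^MI(x_j;Y)\le\frac{B\log2}M .$$

Let $P$ be the success probability. Let $P'$ be the success probability when the target's word is replaced by a uniform word independent of $Y$. Conditioning on $Y$ and applying Theorem 1 gives $P'\le(T+1)e^{-cd}\le e^{-cd/2}$.

The two experiments apply the same randomized procedure to the joint law of $(x_J,Y)$ and to the product of its marginals. By the data-processing inequality,

$$I(x_J;Y)\ge KL\big(\mathrm{Ber}(P)\,\|\,\mathrm{Ber}(P')\big)\ge P\log\frac1{P'}-\log2\ge\frac{Pcd}2-\log2 .$$

Combining the two displays gives $P\le2(B/M+1)/(cd)$. □
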